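# Undecidable Stability in Multi-Relay Energy Harvesting Networks on a Single Collision Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slotted random access with network-level cooperation among many energy harvesting relays. The nodes share one collision channel with erasures. Arrivals and harvests are Bernoulli, batteries are unlimited, and transmission probabilities are fixed. Relays may pass packets to one another, possibly along cycles. We construct one such network, with computable real parameters and harvesting rates that depend affinely on a rational number $x$, for which no algorithm can decide from $x$ whether the queues are stable. Nor can any algorithm approximate the largest stable rate of one of its two sources to within a certain fixed error. The proof shows that the battery levels can carry out an arbitrary computation.

## I. Introduction

A node that harvests its energy can transmit only when it has both a packet and a charged battery, so its batteries interact with the queues of all competing nodes. Jeon and Ephremides [3] studied the resulting stability problem for two random access nodes.

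Pappas, Kountouris, Jeon, Ephremides and Traganitis [1] added network-level cooperation, in which a relay takes over packets that the destination has missed. They gave inner and outer bounds on the stability region of one source and one relay. In [2] they showed that the bounds agree after optimization over the transmission probabilities.

Without batteries or relaying, dominant systems [4] lead to a recursive description of the stability region, up to its boundary, for any number of nodes [5], [6]. It is observed in [1], [3] that batteries break this technique, because a node that has run out of energy makes the channel better for its competitors. One would like a replacement that gives exact conditions for larger cooperative networks.

We show that no algorithmic replacement exists once there are many relays that may forward to one another. The channel, energy model and access rule are those of [1]. The proof turns the obstacle above into a mechanism. A charged relay forwards a packet at once, while the source may still be contending, so the next relay loses energy in collisions. An exhausted relay forwards it later, when the channel is usually free, and the next relay saves that energy. The forwarding probabilities thus program how the batteries affect one another.

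Undecidability of stability is known for constrained random walks [7] and, from a given initial state, for deterministic priority networks [8] and the Skorokhod problem [9]. The closest method is that of Baeumer and Kresin [10] for Hawkes processes whose dimension is part of the input. Like them, we combine Hooper's recursion [11] and the stack encoding of [13] with a scale that grows fast enough to outrun the noise. Those models allow general interactions to be specified directly. Here they must arise from forwarding and from a channel that treats all collisions alike, in a network of fixed size. We also adapt the growing and shrinking recursion of [12] and the corner estimate of Reiman and Williams [14].

Section II describes the model and Section III states the results. Section IV contains the proofs, and Section V discusses what remains open.

## II. System Model

Time is slotted. Node $i$ has a packet queue $Q_i$ and a battery $B_i$, both unlimited and initially empty. Packets and energy units arrive as independent Bernoulli processes of rates $\lambda_i$ and $\delta_i$, and can be used from the next slot. A node is *active* if $Q_i>0$ and $B_i>0$. An active node transmits with probability $q_i$ and spends one energy unit in doing so. A node with $\delta_i=1$ never lacks energy, and we ignore its battery.

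If two or more nodes transmit, all of them fail. If $i$ transmits alone, its packet reaches the destination $D$ with probability $r_{iD}$, is taken over by node $j$ with probability $r_{ij}$, and otherwise stays at $i$. Any such probabilities arise from independent link erasures and a fixed order of precedence among the listeners. The network of [1] has $r_{SD}=p_{SD}$, $r_{SR}=(1-p_{SD})p_{SR}$ and $r_{RD}=p_{RD}$.

As in [1], [5], the network is *stable* if every packet queue has a proper limiting distribution. Batteries may grow without bound. A real number is *computable* if an algorithm can approximate it to any requested accuracy.

## III. Main Results

The first proposition encodes any recursively enumerable set in the stability of one network.

**Proposition III.1.** *Let $\mathcal H\subseteq\mathbb N$ be recursively enumerable. There are integers $K\ge 2$ and $n_0$, rationals $0<\mu_1<\mu_2<1$, and a network as in Section II with the following properties. It has two sources $S,U$ and finitely many relays, whose forwarding graph has cycles. Its harvesting vector is $\boldsymbol\delta^0+x\boldsymbol\delta^1$. Apart from $x$ and $\lambda_U$, all parameters are fixed computable reals. For $n\ge n_0$ and $x=K^{-n}$:*

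1. *If $n\in\mathcal H$ and $\mu_1\le\lambda_U\le\mu_2$, the network is stable.*
2. *If $n\notin\mathcal H$ and $\lambda_U\ge\mu_1$, then $\liminf_{t\to\infty}Q_U(t)/t>0$ with positive probability, so the network is unstable.*

*Proof.* See Sections IV-E and IV-F. ∎

The second proposition gives the consequences for exact and approximate stability conditions.

**Proposition III.2.** *Take the network of Proposition III.1 with $\mathcal H$ the halting set.*

1. *At $\lambda_U=\mu_1$, no algorithm decides stability from the rational input $x$. The stable values of $x$ form a set with infinitely many components, so it is not semialgebraic.*
2. *No algorithm computes from $x$ the supremum of the stable rates $\lambda_U$ with error less than $(\mu_2-\mu_1)/2$.*

*Proof.* Either algorithm, applied to $x=K^{-n}$, would decide whether $n\in\mathcal H$ for all $n\ge n_0$. The claim about components holds because $\mathcal H$ and its complement are both infinite. ∎

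## IV. Analysis

We construct a stack machine, simulate it by a piecewise linear motion, and realize that motion in the batteries.

### A. A machine that halts from every configuration

A stack machine has a finite control and finitely many stacks. In one move it reads the top symbols and pushes or pops at most one symbol on each stack. Stacks may be infinite. The symbol $0$ is a *token* and $\#$ is a marker. The *value* of a stack is the number of tokens above its first other symbol, possibly $\infty$.

Let $\mathcal M$ be a register machine that halts on input $n$ exactly when $n\in\mathcal H$ [15]. Our machine has a stack for each register, a call stack, two work stacks, and two stacks $I,J$.

The routine Transfer$(\pm)$ pushes $\#$ on $J$ and moves the top tokens of $I$ to $J$ one at a time. For each token it increments the input register, or decrements it if it is positive. It then moves the top tokens of $J$ back to $I$ and pops $J$ once.

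The procedure Sim$(b)$ keeps its argument $b$ on one work stack and a variable $a$ on the other. The two stacks exchange roles at each call and return.

1. Push $\#$ on the stack of $a$ and on every register. Save the state of $\mathcal M$, reset it, and run Transfer$(+)$.
2. While $b>0$: decrement $b$, call Sim$(a)$, increment $a$, and perform one step of $\mathcal M$. Halt if $\mathcal M$ halts.
3. While $a>0$: decrement $a$ and every positive register, call Sim$(a)$, and increment $b$.
4. Run Transfer$(-)$, pop once each stack marked in line 1, restore the state of $\mathcal M$, and return.

The main program repeats "call Sim$(a)$, increment $a$" forever. Every symbol read from the call stack is interpreted as some valid address or saved state.

A run is *$n$-admissible* if $I$ and $J$ always have value at most $n$, and $I$ has value $n$ whenever Transfer is entered. The *standard run* starts in the main program with a single $\#$ on each stack and $n$ tokens above it on $I$.

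**Lemma 1.** *If $n\notin\mathcal H$, the standard run is infinite and $n$-admissible, and never pops a bottom symbol. If $n\in\mathcal H$, no configuration has an infinite $n$-admissible run.*

*Proof.* By induction on finite $b$, a call Sim$(b)$ made during an admissible run simulates $b$ steps of $\mathcal M$ on input $n$. Unless it halts, it returns with all stacks restored. This gives the first claim.

Suppose that $\mathcal M$ halts after $h\ge1$ steps and that some admissible run is infinite. A call with argument at least $h$, including $\infty$, halts. So every call made during the run has argument less than $h$ and returns.

The run therefore cannot stay in the main loop or in one invocation of Sim. It must return infinitely often into invocations that were already on the call stack initially. An invocation resumed with $a=v$ later returns with $b\ge v+1$, and this is the value of $a$ in the next one resumed. Eventually one is resumed with $a>h$. Its next call has argument at least $h$, a contradiction. ∎

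### B. A piecewise linear simulation

We use a finite set of indices, divided into *working indices* and *traps*. Each index $j$ has a linear form $f_j$ of a vector $\xi$. Each working index $k$ has a velocity $v_k$. One coordinate $\tau$ of $\xi$ is a clock, with $\tau(v_k)=1$.

The intended motion is $\dot\xi=v_k$ while $f_k(\xi)$ is the smallest form. We call such a time interval a *phase*. During it, $f_j-f_k$ changes at rate
$$A_{jk}=(f_j-f_k)(v_k).$$
Some working indices are joined by arcs $k\to l$ and are then called *neighbors*. Every arc will satisfy
$$A_{lk}<0<A_{kl}.\tag{1}$$

**Lemma 2.** *There are such a system, an integer $K$, and $\varepsilon_0>0$, with $|A_{jk}|\le1/4$ and $A_{jk}=A^0_{jk}+xa_j$ for $0\le x\le1$. The numbers $A^0_{jk},a_j$ are rational, and $a_j=0$ for working $j$. For $x=K^{-n}$ the following hold.*

*(a) Let $z_j\ge0$ for all $j$, and $y_k$ for working $k$, be Lipschitz functions on $[0,\infty)$ that vanish at $0$. Suppose that $y_k$ is nondecreasing and increases only when $z_k=0$, and that almost everywhere*
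$$\Big|\dot z_j+1-\sum_k(1+A_{jk})\dot y_k\Big|\le\varepsilon_0 .$$
*Then $(0,\infty)$ splits into a locally finite sequence of phases that follow arcs. In the interior of a phase exactly one coordinate $z_k$ vanishes, and $k$ is working.*

*(b) If, in addition, $\dot z_j=A_{jk}$ for all $j$ in every phase $k$, then $n\notin\mathcal H$.*

*(c) If $n\notin\mathcal H$, there are $c_0>0$ and $\xi^0$, with $\tau(\xi^0)=1$ and a unique minimizing index $k_0$, which is working, such that the following holds for each $C$ and all large $L$. Let $\xi(0)=L\xi^0$ and $\dot\xi=v_{k(t)}$, where $k(t)$ starts at $k_0$ and changes only along arcs. As long as $f_{k(t)}\le f_l+C\tau^{2/3}$ for all working $l$, at most one other index has $f_j-f_{k(t)}<c_0\tau$, and it is a neighbor of $k(t)$. Each completed phase lasts at least $c_0\tau$.*

*Proof.* **Encoding.** Let the alphabet be $\{0,\dots,\beta-1\}$ and put $K=100\beta$. Encode a stack by a real $\sigma$, with $0$ for the empty stack. Pushing $a$ is the map $\sigma\mapsto a/\beta+\sigma/K$, and popping $a$ is its inverse.

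With $d-2$ stacks and a scale $u>0$, put
$$X_0=X_{d-1}=u,\qquad X_i=(1+\sigma_i)u\quad(1\le i\le d-2).$$
One move, combined with multiplication of the scale by $\gamma$, has the form
$$X_i'=\phi_iX_i+\psi_iX_{d-1},\qquad \phi_i\in\{\gamma/K,\gamma,\gamma K\},\tag{2}$$
where $\phi_i=\gamma$ and $\psi_i=0$ for $i=0,d-1$.

A *command* $c$ consists of a nonhalting control state, a list of top symbols, and a label $b\in\mathbb Z_{d+2}$. For a command $c'$ with label $b+1$ and symbols $\beta s_i$, define
$$g_{cc'}=u\Big[2\beta^2\sum_i(2\sigma_i's_i-s_i^2)+\mathbf 1\{c'\text{ has the state that follows }c\}\Big],$$
where $\sigma_i'$ is the result of applying $c$. This is a linear form in $X_1,\dots,X_{d-1}$ whose coefficients do not depend on $\gamma$. On the standard run, the correct next command beats every other by at least $u$.

**Working indices.** The coordinates of $\xi$ are $\tau$, registers $R_i$ for $i\in\mathbb Z_{d+2}$, and a score $E_c$ for each command. If $c$ has label $b$, write $o=bd$. The working indices are $(c,i)$ for $0\le i\le d$, with
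$$f_{(c,i)}=R_{o+i}-E_c.$$
There are arcs $(c,i)\to(c,i+1)$. There are also arcs $(c,d)\to(c',0)$ whenever $c'$ has label $b+1$ and the state that follows $c$.

For $i<d$, the velocity of $(c,i)$ has the following components besides the clock.

- $R_{o+i+1}$ has rate $-1$ and $R_{o+i-1}$ has rate $\phi_i$.
- If $i=d-1$, then also $R_{o+j-1}$ has rate $\psi_j$ for $1\le j\le d-2$.
- If $i=0$, all scores with label $b$ have rate $\Omega$.
- If $i\ge1$, each $E_{c'}$ with label $b+1$ has as its rate the coefficient of $X_i$ in $g_{cc'}$.

The velocity of $(c,0)$ depends only on its label. Give $(c,d)$ the velocity of $(c',0)$ for label $b+1$. Then (1) holds. Choose an integer $\Omega$ much larger than all sums of absolute coefficients of the $g_{cc'}$. Then choose an integer $\gamma\ge(2K)^3$ much larger than $\Omega$ and $d$.

Call the passage from $(c,0)$ to $(c,1)$ a *checkpoint*. There $R_o=R_{o+1}$, and we read $X_i=R_{o+i+1}-R_o$ for $1\le i\le d-1$. For these $i$, phase $(c,i)$ lasts $X_i$ and writes into $R_{o+i-1}$. Since $o+d\equiv o-2$, the data at the next checkpoint are exactly (2).

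**The ideal path.** Let $n\notin\mathcal H$. Start at a checkpoint that encodes the start of the standard run, with $R_o=0$, $R_{o-1}=\gamma u$, $\tau=u$, $E_c=\Omega u$, and all other scores zero.

Inductively, consider a checkpoint of scale $u$. The score $E_c$ leads those with other labels by about $\Omega u$, and those with its own label by at least $u/(2\gamma)$. It keeps the lead during phases $1,\dots,d-1$. Meanwhile the correct next command gains a lead of at least $u/2$ within its label, because older contributions are smaller by a factor of at least $\gamma$.

The next register takes time $\gamma u$ to drain. The correct next score overtakes $E_c$ between times $u/2$ and $2u$ of that period. Thus the path follows the standard run, and $u\le\tau\le3u/2$ at each checkpoint.

Every register other than the minimal one and the two next to it exceeds the minimum by a fixed multiple of $u$. Together with the score margins, this gives a constant $\rho>0$, independent of $n$, with two properties. Every phase lasts at least $2\rho\tau$. Every working index other than the previous, current and next ones exceeds the minimum by at least $2\rho\tau$.

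**Traps.** Assign to each working index $k$ the test forms
$$f_l-f_k-\rho\tau,\qquad f_{l_1}+f_{l_2}-2f_k-\rho\tau.\tag{3}$$
Here $l\ne k$ ranges over working non-neighbors, and $l_1,l_2\ne k$ over distinct working indices. Take $\rho$ small and rational, so that these forms are at least $\rho\tau$ in ideal phases $k$ and are nonzero on $v_k$.

At a checkpoint of a command with symbols $\beta s_i$ we also require
$$\frac u2\le\tau\le2u,\qquad |\sigma_i-s_i|\le\frac1{10\beta},\qquad \sigma_Iu,\ \sigma_Ju\ge\frac{x\tau}{4\beta},\tag{4}$$
and $\sigma_Iu\le4x\tau$ if the command enters Transfer. These are linear inequalities $g\ge0$ in $\xi$. The ideal path satisfies them with a margin proportional to $x\tau$. Add to each $g$ a large multiple of $f_{(c,1)}-f_{(c,0)}$, so that it decreases at rate at least $1$ in phase $(c,0)$. Assign the result to $(c,0)$ as a test form.

For each test form $g$ of each $k$, introduce a trap with form $f_k+\eta g$, where $\eta>0$ is a small rational. On the ideal path this trap exceeds the minimum by a fixed multiple of $x\tau$. In phase $k$ this follows from the margin of $g$. In the two adjoining phases, its excess grows with the distance in time from phase $k$, by (1). In other phases it follows from $|g|=O(\tau)$ and the margin $2\rho\tau$.

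Finally, multiply all the forms $f_j$ by a small rational so that $|A_{jk}|\le1/4$.

**Proof of (a).** Some working coordinate vanishes at every time, because otherwise all coordinates decrease. Hence $3/4\le\sum_k\dot y_k\le3/2$ almost everywhere. With $\xi=\sum_ky_kv_k$ we have
$$z_j-z_l=(f_j-f_l)(\xi)+O(\varepsilon_0t).$$
If $z_k=0$, the nonnegativity of the trap coordinates shows that every test form of $k$ is at least $-O(\varepsilon_0t)$. For small $\varepsilon_0$, (3) therefore permits only one vanishing working coordinate, or two joined by an arc $k\to l$.

Near a time of the second kind,
$$\dot z_k-\dot z_l=-A_{lk}\dot y_k+A_{kl}\dot y_l+O(\varepsilon_0)>0 .$$
Such times are isolated, and the passage is from $k$ to $l$. Within phase $k$ we have $\dot z_j=A_{jk}+O(\varepsilon_0)$.

A trap assigned to $k$ or to a neighbor of $k$ has $A_{jk}$ bounded away from zero. Its coordinate is strictly monotone and n= nonnegative, hence positive inside the phase. All other traps are positive there by (3) and the smallness of $\eta$.

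**Proof of (b).** With $\xi(t)=\int_0^tv_{k(s)}\,ds$, we now have $z_j-z_l=(f_j-f_l)(\xi)$ exactly. Every phase ends, because some $A_{lk}$ is negative. So there are infinitely many checkpoints, all satisfying (2) and the checkpoint inequalities.

Decode a real $\sigma$ as follows. If it lies within $1/(10\beta)$ of some $a/\beta$, read $a$, pop it and continue. Otherwise read $\#$ forever. For $|\sigma|\le1$, decoding commutes with pushing and popping, so the checkpoints give an infinite run.

By (4), $\sigma_I,\sigma_J\ge K^{-n}/(8\beta)$, which allows at most $n$ top tokens. On entering Transfer, $0<\sigma_I\le8K^{-n}$, which forces $n$ of them. The run is $n$-admissible, and Lemma 1 gives $n\notin\mathcal H$.

**Proof of (c).** Take $\xi^0$ in the middle of the first ideal phase, normalized so that $\tau=1$. Compare the given path with the ideal path from $L\xi^0$, phase by phase.

As long as the durations agree to a small relative error, the ideal margins persist. The next switch then goes to the correct index, within $O(\tau^{2/3})$ of the exact tie. So at the $r$th checkpoint, (2) holds with error $O(u^{2/3})$, where $u$ is of order $L\gamma^r$. The scale acquires a relative error $O(L^{-1/3}\gamma^{-r/3})$, and each $\sigma_i$ acquires an error of the same order.

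Later pops multiply an error in $\sigma_i$ by $K$, and pushes divide it by $K$. The stack has height at most $n+r+1$, so the net factor never exceeds $K^{n+r+1}$. The total error is therefore
$$O\Big(L^{-1/3}\sum_rK^{n+r+1}\gamma^{-r/3}\Big),$$
which tends to zero as $L\to\infty$. This closes the induction, and the ideal margins give the conclusions. ∎

### C. The network and its battery drift

The network has the sources $S,U$, a gateway $G$, and one relay for each of the $N\ge4$ indices of Lemma 2. From now on, "relay" excludes $G$.

Choose a large integer $1/\varepsilon$ and put
$$\alpha=\varepsilon^{-3},\qquad p=\varepsilon^4,\qquad \Lambda=p^{-2},\qquad \ell=\varepsilon^{-2}.$$
Then choose a rational $\kappa>0$ that is sufficiently small in terms of $\varepsilon$, and put $\vartheta=\kappa^2\Lambda p/(N\alpha)$. Choose $n_0$ with $K^{-n_0}\le\varepsilon$.

The forwarding probabilities are
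$$r_{SG}=r_{UD}=1,\qquad r_{Gj}=\frac1{N\Lambda},\qquad r_{kj}=pW_{jk}\ \ (j\ne k),\qquad r_{kD}=1-\sum_{j\ne k}r_{kj}.$$
The numbers $W_{jk}\in[1/2,2]$ will be chosen later, and we write $W_{jj}=1$. Let $\nu_j=(1+O(p))/N$ be the mean number of visits to relay $j$ by a packet from $S$. Set
$$\lambda_S=\kappa,\qquad \frac{q_S}{1-q_S}=1+p,\qquad q_U=\kappa^2,\qquad q_G=q_j=1,\qquad \delta_S=\delta_U=\delta_G=1,$$
$$\delta_j=\kappa\nu_j\big[1+\kappa\Lambda(1+p-p/\alpha)\big]+\vartheta xa_j .$$

Constants in $O(\cdot)$ depend only on the system of Lemma 2. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$. Those in $O_*(\cdot)$ may depend on all network parameters, but not on time or on the initial state.

**Steps.** Call $G$ *persistent* if it is nonempty, and a relay persistent if $Q_j\ge1$ and $B_j\ge2$. At most one node is persistent, and it holds one packet. Indeed, a nonempty relay cannot raise its battery above $1$. So a node becomes persistent only by receiving a packet while empty. Any node persistent in that slot was the lone transmitter and has given up its packet.

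A slot is *quiet* if, at its start, $S$ and $G$ are empty and no relay is active. Then $Z_j=B_j-Q_j$ describes relay $j$, which we call *starved* if $Z_j<0$. A *step* runs from one quiet slot to the next. A *stimulus* is an arrival at $S$ or a harvest at a relay.

Consider $3Q_S+2Q_G+\#\{\text{active relays}\}$. Each stimulus raises this quantity by at most $3$. In a nonquiet slot without stimuli it cannot increase, and it decreases with probability at least a constant times $1/\Lambda$. Step lengths therefore have uniformly exponential tails. Steps with at least $i$ stimuli contribute $O_\varepsilon(\kappa^i)$ to any fixed moment of the length. Collisions with $U$ contribute only $O_\varepsilon(\kappa^3)$ per step to the expectations below.

**Drift in one step.** Let $L_j$ be the mean number of future lone transmissions by $j$ of the packets now in the network, and put $V_j=B_j-L_j$. Let $C_j$ count the collisions in which $j$ takes part. Then
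$$V_j(t)-(\delta_j-\kappa\nu_j)t+C_j(t)\quad\text{is a martingale.}\tag{5}$$

Call a quiet state *regular* if $|Z_j|>\ell$ for all $j$. A collision without $U$ needs two stimuli. The dominant case is an arrival at $S$, followed by a second stimulus while the packet spends its mean time $\Lambda$ at $G$. There are two possibilities that involve a relay in a collision.

- A starved relay $j$ harvests, transmits, and collides with $G$. This contributes $\kappa^2\Lambda\nu_j$ to $\mathbb E\Delta C_j$.
- A second packet arrives at $S$. Then $S$ contends while the first packet passes through charged relays, causing $1+p$ collisions per visit on average.

In the second case the first packet stops at the first starved relay it meets. From a regular state, its mean number of visits to a charged relay $j$ is
$$\nu_j-\frac pN\sum_{k\text{ starved}}W_{jk}+O(p^2).$$
The chance that it exhausts a battery is exponentially small in $\ell$, and is absorbed in the error term.

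For all other pairs, the second stimulus falls in a period of mean length $O(1)$ and causes $O(1)$ relay collisions on average. They contribute $O(\kappa^2)=O(\varepsilon\vartheta)$. Three or more stimuli contribute $O_\varepsilon(\kappa^3)$.

Substituting in (5) and using $\alpha p=\varepsilon$, we obtain at regular states
$$\frac{\mathbb E\Delta V_j}{\vartheta}=O(\varepsilon)+
\begin{cases}\alpha-1,&j\text{ starved},\\[2pt]
-1+\alpha\displaystyle\sum_{k\text{ starved}}W_{jk},&\text{otherwise.}\end{cases}\tag{6}$$
The first line holds whenever $Z_j<-\ell$, whatever the other coordinates are. At every quiet state, $\mathbb E\Delta V_j=O(\vartheta\alpha/p)$.

Steps with one stimulus determine the second moments. With probability $1-O(p)$, a harvest changes only one $Z_j$, by $+1$, and an arrival changes only one uniformly chosen $Z_j$, by $-1$. Hence, at every quiet state,
$$\mathbb E[\Delta V\Delta V^{\mathsf T}]=\frac{2\kappa}N\big(\mathrm{Id}+O(p)\big).\tag{7}$$

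**Relay queues.** At quiet states, $L_j=Q_j+\sum_{k\ne j}L_kr_{kj}$. Thus $L_j\ge\frac12\max_kL_k$ implies $Q_j\ge\frac14\max_kL_k$. When the maximum is large, each such $L_j$ has negative drift by (6).

For small $\theta>0$, it follows that $\sum_je^{\theta L_j}$ has geometric drift whenever the relay backlog is large. The backlog therefore has uniformly exponential tails. Almost surely, the upper long-run frequency of steps with backlog above $m$ tends to zero as $m\to\infty$.

**A good event.** Fix $L$ and start from a quiet state with relay backlog at most $\sqrt L$, with arbitrary batteries and $Q_U$. Write $\omega=(L+t)^{2/3}$.

The finitely many martingales used below have increments with uniformly exponential tails. Bernstein's inequality and a union bound give a *good event* whose probability tends to one as $L\to\infty$, uniformly in the starting state. On it, these martingales, the step lengths and the relay queues are $O_*(\omega)$ up to every time $t$. From the empty state, the good event holds almost surely for some $L$.

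A *chance* for $U$ is a slot in which its transmission coin comes up and all other nodes are silent.

**Lemma 3.** *On the good event, consider any interval of $T$ slots within $[0,t]$. Let $Y_k$ be $\alpha$ times its number of quiet slots with $k$ starved. Then*
$$\Delta B_j=\vartheta\Big[-T+\sum_kW_{jk}Y_k+O(\varepsilon T)\Big]+O_*(\omega).\tag{8}$$
*For a constant $\mu_0=1-O_\varepsilon(\kappa)$ independent of $x$ and $\lambda_U$, the number of chances for $U$ is*
$$q_U\Big[\mu_0T+\sum_j\Delta B_j+O(\varepsilon\vartheta T)\Big]+O_*(\omega).\tag{9}$$

*Proof.* The interval contains $T(1+O_\varepsilon(\kappa))+O_*(\omega)$ steps.

*Irregular steps are rare.* To first order in $\kappa$, a starved relay $k$ emits packets at rate $\kappa\nu_k$, and a charged relay passes on what it receives. At a regular state the traffic equations thus give every relay $j$ the inflow $\kappa\nu_j$, up to an error exponentially small in $\ell$. Hence $|\mathbb E\Delta Z_j|\le\kappa p^3$ there. At every quiet state, $|\mathbb E\Delta Z_j|=O(\kappa p)$.

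Let $\varphi(z)=z^2$ for $|z|\le\ell+1$, continued linearly with continuous slope. By convexity and the possibility of a harvest at $j$,
$$\mathbb E\Delta\varphi(Z_j)\ge\frac{\kappa}{4N}\mathbf 1\{|Z_j|\le\ell\}-O(\ell)\,|\mathbb E\Delta Z_j|.$$
The total increase of $\varphi(Z_j)$ is at most $O(\ell)$ times the total change of $Z_j$ in absolute value. Summing over steps and relays, the number $T_{\rm irr}$ of irregular steps satisfies
$$T_{\rm irr}\le O(\ell p)T_{\rm irr}+O(\ell p^3)T+O_*(\omega).$$
So $T_{\rm irr}\le p^2T+O_*(\omega)$. These steps contribute only $O(\varepsilon\vartheta T)+O_*(\omega)$ to the sum of (6).

Now sum (6) between the first and last times at which $k$ is starved. At both times $V_k=O_*(\omega)$, so
$$Y_k\le2T+O_*(\omega).\tag{10}$$

*Simultaneous starvation is negligible.* Choose a smooth positive function $\chi$ with $\chi'>0$, equal to $1+y$ for $y\ge0$ and to $e^y$ for $y\le-1$. Put
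$$\Gamma(y_1,y_2)=\tfrac12\log\big(\chi(y_1)^2+\chi(y_2)^2\big).$$
This function is increasing and has bounded derivatives of orders one to three. On the positive quadrant it is harmonic, with $\partial_i\Gamma\le1/(1+y_i)$. On the negative quadrant, $\partial_1\Gamma+\partial_2\Gamma$ is bounded below by a positive constant.

Let $\zeta$ be smooth, convex and increasing, with bounded derivatives and $\zeta''\ge2$ on $[0,1]$. For relays $k\ne l$, put $s=\kappa/(N\vartheta)$, $y=(V_k,V_l)/s$, and
$$\Psi(y)=\varepsilon^2\big[\Gamma(y/\varepsilon^2)+\zeta(y_1/\varepsilon)+\zeta(y_2/\varepsilon)\big].$$
Since $s\to\infty$ as $\kappa\to0$, Taylor's formula and (7) give
$$\frac s\vartheta\,\mathbb E\Delta\Psi=\nabla^2\Psi+\partial_1\Psi\,\frac{\mathbb E\Delta V_k}\vartheta+\partial_2\Psi\,\frac{\mathbb E\Delta V_l}\vartheta+O(\varepsilon),$$
where $\nabla^2$ is the Laplacian. We bound the right side from below in three cases.

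- At a regular state with no starved relay, $y\ge0$ and the bound is $-O(\varepsilon)$. Indeed, $\zeta''$ outweighs the drift term when $y_i\le\varepsilon$, and $\partial_i\Psi=O(\varepsilon)$ otherwise.
- At other regular states, it is $c_1\alpha\,\mathbf 1\{k,l\text{ both starved}\}-O(\varepsilon^{-2})$ for an absolute $c_1>0$. By (10), there are $O(T/\alpha)+O_*(\omega)$ such steps.
- At irregular states, it is $-O(\alpha/p)$.

The total increase of $(s/\vartheta)\Psi$ is at most $O(\varepsilon T)+O_*(\omega)$. Here $\Gamma$ grows only logarithmically, negative parts of $V$ are $O_*(\omega)$, and (6) and (10) bound the change in the $\zeta$ terms. Summing gives
$$\alpha\cdot\#\{\text{steps with }k,l\text{ both starved}\}\le O(\varepsilon T)+O_*(\omega).$$
When at most one relay is starved, (6) equals $-1+\alpha\sum_{k\text{ starved}}W_{jk}+O(\varepsilon)$ for every $j$. This proves (8).

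*Chances for $U$.* Up to a martingale, their number is $q_U$ times the number of slots in which all other nodes are silent. Lone transmissions by the other nodes number $\kappa(1+\Lambda+\sum_j\nu_j)T+O_*(\omega)$.

Collisions involving a relay number $\sum_j\Delta C_j+O(\kappa^2T)+O_*(\omega)$, since a collision of two relays has probability $O(\kappa^2)$ per step. Collisions between $S$ and $G$ have mean $c_2\kappa^2+O_\varepsilon(\kappa^3)$ per step. The constant $c_2$ does not depend on the state, because with two stimuli these collisions occur before either packet reaches a relay. Eliminating $\Delta C_j$ by (5) gives (9). ∎

### D. Making the drifts exact

Let $\mathcal C_k$ be the chain in which $U$ always has packets and every relay except $k$ has unlimited energy. By (6), $e^{\theta|V_k|}$ has geometric drift for small $\theta$. So the return time to the quiet state $Z_k=0$ has exponential tails, uniformly in $W$ [16, Ch. 15].

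For $j\ne k$, let $\vartheta F_{jk}(W)$ be $\delta_j$ minus the stationary transmission rate of $j$ in $\mathcal C_k$, at $x=0$. Equation (8) for relay $k$ gives $Y_k/T=1+O(\varepsilon)$ in the long run. Hence
$$F_{jk}(W)=W_{jk}-1+O(\varepsilon).\tag{11}$$

Each $F_{jk}$ is computable and real analytic. To see this, write it using a ratio of sums over return paths. A small complex perturbation of $W$ changes the modulus of each one-slot probability by a factor close to one. The exponential tails then make both sums converge uniformly and geometrically.

Fix $W_{jh}=2$ for every trap $h$ and $j\ne h$. On the remaining off-diagonal entries, consider the map
$$W_{jk}\longmapsto W_{jk}-F_{jk}(W)+A^0_{jk}=1+A^0_{jk}+O(\varepsilon).$$
It sends the cube with sides $[1/2,2]$ into its interior. By Brouwer's theorem there is a solution of $F_{jk}(W)=A^0_{jk}$ for all working $k$ and $j\ne k$.

There is also a computable solution. An isolated zero of a computable map is computable. If the solution set has no isolated point, it contains a nontrivial connected set, because real analytic sets are locally connected [17]. Fix a coordinate that varies on this set at a rational value, and repeat with one variable fewer.

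Fix a computable solution $W$. By (11), $W_{jk}=1+A_{jk}+O(\varepsilon)$ for working $k$. For such $k$, changing $x$ does not alter $\mathcal C_k$ and adds exactly $\vartheta xa_j$ to the drift of battery $j$.

We may therefore include the following property in the good event. Suppose that $k$ is working, $t_0$ is quiet, and $Q_U$ and all batteries other than $B_k$ stay positive on $[t_0,t]$. Then, for all $j$,
$$B_j(t)-B_j(t_0)=\vartheta A_{jk}(t-t_0)+O_*\big(\omega+B_k(t_0)\big).\tag{12}$$
Indeed, the network agrees on this interval with a copy of $\mathcal C_k$. The bound follows from Bernstein's inequality over its return cycles and a union bound over $t_0$ and $t$.

Finally, choose rationals with
$$q_U(\mu_0+\vartheta N/3)<\mu_1<\mu_2<q_U(\mu_0+\vartheta N/2).\tag{13}$$

### E. Sufficient condition for stability

Let $n\in\mathcal H$ and $\mu_1\le\lambda_U\le\mu_2$. Say that the network is *captured* by a trap $h$ if, from some time on, no battery other than $B_h$ is ever empty.

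**A starved trap may capture the network.** Start from a quiet state with $h$ starved and relay backlog at most $m$. With probability bounded below in terms of $m$ and $L$, a prescribed sequence of harvests and deliveries empties all other relay queues and charges their batteries to at least $L$. It leaves $h$ unchanged.

Until another battery empties, only $h$ can be starved. Equation (8) for $h$ gives $Y_h\ge(1-O(\varepsilon))t-O_*(\omega)$. Since $W_{jh}=2$, the other relays satisfy
$$B_j(t)\ge L+\vartheta t/2-O_*(\omega)>0$$
on the good event, for large $L$. So the probability of capture is bounded below in terms of $m$ alone.

By Lévy's zero–one law, almost every uncaptured path visits such states only finitely often, for each $m$. By the frequency bound on relay backlogs, $Y_h=o(t)$ on $[0,t]$ for every trap on such a path.

**Capture is certain.** Take such an uncaptured path on which the good event holds. Along a subsequence $T\to\infty$, the functions $B_j(Tt)/(\vartheta T)$ and $Y_k([0,Tt])/T$ converge locally uniformly to Lipschitz functions $z_j$ and $y_k$. The traps have $y_h=0$. For small $\varepsilon$, equation (8) shows that Lemma 2(a) applies.

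In each phase $k$, (8) gives $\dot z_j=A_{jk}+O(\varepsilon)$. Thus $\sum_jz_j(t)\le(N/4+O(\varepsilon))t$. By (9) and (13), arrivals at $U$ outnumber its chances, so its scaled queue is positive for all $t>0$.

Inside a phase $k$, all batteries other than $B_k$ also have positive scaled levels. Hence (12) applies and gives $\dot z_j=A_{jk}$ exactly. Lemma 2(b) now contradicts $n\in\mathcal H$. Capture therefore has probability one.

**Convergence after capture.** Let $\mathcal D_h$ be the chain in which all relays except $h$ have unlimited energy and $U$ has its actual queue. While $Q_U>0$ it agrees with $\mathcal C_h$. There, by (9), (11) and (13), the service rate of $U$ is
$$q_U\big[\mu_0+\vartheta(N-1)+O(\varepsilon\vartheta)\big]>\mu_2.$$
So, over $m$ steps from a sufficiently large $Q_U$, the mean change of $Q_U$ is at most $-c_3m+c_4e^{\theta|V_h|}$. The positive constants $c_3,c_4$ do not depend on $m$.

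The function $e^{\theta|V_h|}$ has geometric drift whatever the state of $U$. For large $m$, the function $Q_U+2c_4e^{\theta|V_h|}$ thus has negative $m$-step drift outside a finite set. The empty state is accessible from every state and has a self-loop. By Foster's criterion [16], and since steps have bounded mean length, the packet queues of $\mathcal D_h$ converge in law to a proper distribution $\pi_h$.

By (8), some battery empties infinitely often, so the capturing trap is unique. At the first quiet slot after time $T$, start a copy of $\mathcal D_h$, where $h$ is the last relay whose battery was empty. With probability tending to one as $T\to\infty$, this copy is well defined and agrees with the network forever.

The queue vector therefore converges in law to $\sum_h\Pr(\text{capture by }h)\,\pi_h$. This proves part 1 of Proposition III.1. ∎

### F. Necessary condition for stability

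Let $n\notin\mathcal H$ and $\lambda_U\ge\mu_1$. Take $\xi^0,k_0$ from Lemma 2(c) and a large $L$. From the empty state, the network reaches with positive probability a quiet state with no relay backlog, $Q_U\ge L$, and
$$B_j=\big\lfloor\vartheta L(f_j-f_{k_0})(\xi^0)\big\rfloor .$$
Restart time there and work on the good event.

We construct a path $\xi$ as in Lemma 2(c), with $\tau=L+t$. We maintain three properties: $Q_U>0$, the current relay $k$ has $B_k=O_*(\omega)$, and
$$B_j-B_l=\vartheta(f_j-f_l)(\xi)+O_*(\omega)\qquad\text{for all }j,l.\tag{14}$$
These imply the approximate minimality required by Lemma 2(c).

During phase $k$, let $\xi$ move with velocity $v_k$ until another battery $B_l$ empties. Equation (12) adds $O_*(\omega)$ to the error in (14). By Lemma 2(c), $l$ is a neighbor of $k$, and all remaining batteries are at least a constant times $\tau$. Batteries with $A_{lk}>0$ grow in this phase, so (1) shows that the arc is $k\to l$.

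Start phase $l$ at this time. For a period proportional to $\tau$, only $k$ and $l$ can be starved. Over the first $T$ slots of this period, (8) and $B_l\ge0$ give $Y_k+Y_l\ge T/2-O_*(\omega)$. Consequently,
$$\Delta(B_k-B_l)=\vartheta\big[-A_{lk}Y_k+A_{kl}Y_l+O(\varepsilon T)\big]+O_*(\omega)\ge c_5T-O_*(\omega)$$
for a constant $c_5>0$.

After a transition of $O_*(\omega)$ slots, $B_k$ stays positive and (12) applies with $l$ in place of $k$. The transition adds only $O_*(\omega)$ to the error. Each phase lasts at least $c_0\tau$, so the errors of successive phases form a geometric sum. This keeps (14) valid with a constant independent of $L$ and of the number of phases.

Throughout, $\sum_j(B_j(t)-B_j(0))\le\vartheta Nt/4+O_*(\omega)$. By (9) and (13), there is $c_6>0$ with
$$Q_U(t)\ge L+c_6t-O_*\big((L+t)^{2/3}\big).$$
For large $L$ this is positive for all $t$, which closes the induction. It also shows that $Q_U$ grows linearly on an event of positive probability. This proves part 2 of Proposition III.1. ∎

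## V. Conclusion

With many relays, the cooperative energy harvesting model of [1] has no algorithmic stability criterion, and the largest stable rate of a source cannot in general be approximated. Both statements hold on a single collision channel, for one network in which the input changes only the harvesting rates. The computation is stored in the batteries, while the relay queues keep exponential tails.

The construction uses many relays, cycles in the forwarding graph, and exactly tuned computable parameters. The gap $\mu_2-\mu_1$ is fixed but very small. We do not know whether undecidability persists with acyclic forwarding, with all parameters rational, or after optimization over the transmission probabilities.
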